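# Sliced Twins: Accuracy Limits of Sliced Wasserstein Methods for Surface Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced Wasserstein methods such as AdamFlow register a surface by reading, at each step, a few one-dimensional projections (slices) of the area measure of the target. We ask how much accuracy any optimiser can obtain from $K$ slices of a $C^s$ surface of bounded geometry, for an integer $s\ge2$. If the slices are known to a fixed inverse-polynomial precision, every algorithm, even a randomised and adaptive one, has Hausdorff error at least of order $(K\log K)^{-s}$ on some convex target. For directions fixed in advance the bound is $K^{-s}$. This order is attained, for surfaces of any topology, once the precision is a sufficiently high power of $1/K$. For Monte Carlo directions, exact slices do not remove the obstruction. When $K$ is large, with probability at least $0.9$ there are two closed surfaces, depending on the directions, whose $K$ slices coincide exactly and whose mean distance is at least of order $(K\sqrt{\log K})^{-s}$. Conversely, with high probability these directions identify a given uniformly convex target, among uniformly convex surfaces, to within mean distance $O((K/\log K)^{-s})$. The upper bounds concern identifiability and are not convergence rates for AdamFlow.

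## 1. Introduction

Surface registration warps a source mesh onto a target surface. Recent methods represent the target by its normalised area measure (Le et al., 2024) and minimise the sliced Wasserstein distance to it (Bonneel et al., 2015). Ma et al. (2026) do this with AdamFlow, a version of Adam on the space of probability measures. They draw four random directions per step, so that a step costs $\mathcal O(N\log N)$ for $N$ vertices. In their experiments the sliced stage aligns the overall shape but misses fine detail, which a Chamfer stage then supplies. This raises the question of how much a better optimiser, or a better choice of directions, could gain.

Existing convergence theory treats particular dynamics. It covers the Adam ODE (Barakat and Bianchi, 2021), its mean-field version under a Łojasiewicz-type inequality (Huffman and Cohen, 2026), and slice-matching schemes (Thurin et al., 2026). Comparisons between sliced and ordinary Wasserstein distances do not depend on the optimiser, but they use all directions (Bobkov and Götze, 2024; Niles-Weed and Shkrob, 2026; Zighem, 2026).

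Finitely many directions are studied in probabilistic tomography (Klebanov and Rachev, 1996) and in ridge approximation (Maiorov, 1999). In $\mathbb R^3$, $K$ generic slices fix the moments up to a degree of order $\sqrt K$, which resolves lengths of order $K^{-1/2}$. Structured targets can be far more rigid. Four random slices almost surely determine a given point cloud (Tanguy et al., 2024), and two generic hyperplane projections determine a measure on a given quadric (Gröchenig and Jaming, 2016).

Lower bounds for area measures cannot perturb a density, because the geometry fixes it. Linearisation is also misleading. At the unit sphere, the linearised map from a surface to $K$ slices has an infinite-dimensional kernel. Yet fifteen generic slices determine the sphere, since they determine the integral of $(\|x\|^2-1)^2$. To our knowledge, the accuracy obtainable from $K$ slices of a smooth surface has not been determined in the literature.

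Our contributions, for $C^s$ surfaces of bounded geometry, are as follows:

1. At any fixed inverse-polynomial precision, we prove a lower bound of order $K^{-s}$ for arbitrary fixed directions, and $(K\log K)^{-s}$ for adaptive randomised algorithms.
2. For directions that are not too degenerate, including typical Monte Carlo directions, we construct *sliced twins*. These are surfaces with identical slices whose distance is at least $K^{-s}$ up to a logarithmic factor in the Monte Carlo case.
3. At sufficiently high polynomial precision, we show that designed directions attain $K^{-s}$, and that Monte Carlo directions attain it in mean distance, up to a logarithmic factor, on uniformly convex surfaces.

## 2. Preliminaries

**Slices.** Let $\mu^{\mathcal M}$ be the normalised area measure of a surface $\mathcal M$. Its slice in the direction $\theta\in\mathbb S^2$ is $\pi_\theta\sharp\mu^{\mathcal M}$, where $\pi_\theta(x)=\theta\cdot x$. We compare slices in the total variation norm or in $W_1$. On $[-2,2]$ we have $W_1\le2\|\cdot\|_{TV}$.

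**Registration errors.** We write $\mathrm{HD}$ for the Hausdorff distance. The average symmetric surface distance is
$$\mathrm{ASSD}(\mathcal M,\mathcal M')=\frac12\int\operatorname{dist}(x,\mathcal M')\,d\mu^{\mathcal M}+\frac12\int\operatorname{dist}(x,\mathcal M)\,d\mu^{\mathcal M'}\le \mathrm{HD}(\mathcal M,\mathcal M').$$

**Radial graphs.** For $h:\mathbb S^2\to[-\frac12,\frac12]$, let $\mathcal M_h=\{(1+h(u))u:u\in\mathbb S^2\}$. Norms on $\mathbb S^2$ refer to normalised area. For uniformly Lipschitz functions, the distance from $(1+h(u))u$ to $\mathcal M_{h'}$ is comparable to $|h(u)-h'(u)|$. Hence
$$\mathrm{ASSD}(\mathcal M_h,\mathcal M_{h'})\asymp\|h-h'\|_1.\tag{1}$$

**Polynomial estimates.** A polynomial $p$ of degree $n$ on $\mathbb S^2$ satisfies Bernstein's inequality $\|p\|_{C^k}\le C_kn^k\|p\|_\infty$ (Dai and Xu, 2013). On a great circle it is a trigonometric polynomial, with $|p(\varphi)|\le e^{n|\operatorname{Im}\varphi|}\|p\|_\infty$ for complex $\varphi$.

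On a disc or spherical cap $U$ of radius $r\le1$, Taylor's formula and the equivalence of norms on polynomials of degree less than $s$ give
$$\sup_U\big(|f|+r\|\nabla f\|\big)\le C\Big(\frac1{|U|}\int_Uf^2\Big)^{1/2}+Cr^s\|f\|_{C^s}.\tag{2}$$

## 3. Surface registration from slices

### 3.1 Target surfaces

Fix an integer $s\ge2$ and a sufficiently large $\Lambda\ge\Lambda_0(s)$. Unless indicated otherwise, constants $c,C>0$ depend only on $s$ and $\Lambda$. Let $B_r$ be the closed ball of radius $r$ about the origin. We use two classes.

- $\mathcal S$ consists of the nonempty surfaces $G^{-1}(0)\subset B_2$ with $\|G\|_{C^s(\mathbb R^3)}\le\Lambda$ and $|G|+\|\nabla G\|\ge1/\Lambda$ everywhere. They are locally graphs with uniform $C^s$ bounds, and no topology is prescribed.
- $\mathcal C$ consists of the radial graphs $\mathcal M_h$ with $\|h\|_{C^s}\le\Lambda$ and principal curvatures at least $1/\Lambda$.

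### 3.2 Sliced algorithms

An *oracle with tolerance $\tau$* answers a direction $\theta$ with a probability measure on $[-2,2]$ within total variation distance $\tau$ of $\pi_\theta\sharp\mu^{\mathcal M}$. A *sliced algorithm* makes $K$ queries and outputs a surface $\widehat{\mathcal M}$. It may be randomised, may choose directions adaptively, and has unlimited computing power.

The Monte Carlo Wasserstein gradient used by Ma et al. (2026) is
$$\frac1L\sum_{l=1}^L\big(\theta_l\cdot x-\mathcal T_{\theta_l}(\theta_l\cdot x)\big)\theta_l,$$
where $\mathcal T_\theta$ transports the current slice to the target slice. It depends on the target only through $L$ slices, and the mesh regulariser does not depend on the target at all. Therefore $K/L$ steps of AdamFlow with this gradient form a sliced algorithm. The same is true of the gradient, heavy-ball and Nesterov flows. The Chamfer stage is not a sliced algorithm.

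## 4. Lower bounds

All proofs are given in Appendix A.

### 4.1 Arbitrary directions

Let $\mathcal H_n$ be the set of polynomials $h$ on $\mathbb S^2$ of degree at most $n$ with $\|h\|_\infty\le\epsilon n^{-s}$. By Bernstein's inequality we can fix $\epsilon\le1/100$ such that $\mathcal M_h\in\mathcal S\cap\mathcal C$ for all $h\in\mathcal H_n$. This family has about $n^2$ parameters, but at polynomial precision each slice has only $O(n)$.

**Proposition 1.** *Let $A\ge1$, $n\ge n_0$ and $\theta\in\mathbb S^2$, where $n_0$ is a constant. There is a continuous map $\Phi_\theta:\mathcal H_n\to[-n^3,n^3]^m$ with $m\le CAn$ such that*
$$\|\Phi_\theta(h)-\Phi_\theta(h')\|_\infty\le n^{-2A-4}\quad\Longrightarrow\quad\|\pi_\theta\sharp\mu^{\mathcal M_h}-\pi_\theta\sharp\mu^{\mathcal M_{h'}}\|_{TV}\le n^{-A}.$$

**Theorem 1.** *Let $K\ge2$ and $A\ge1$.*

*(a) For any $K$ directions there are $\mathcal M,\mathcal M'\in\mathcal S\cap\mathcal C$ whose slices in each of these directions differ by at most $K^{-A}$ in total variation, and*
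$$\mathrm{ASSD}(\mathcal M,\mathcal M')\ge c(AK)^{-s}.$$

*(b) There is an oracle with tolerance $K^{-A}$ such that every sliced algorithm with $K$ queries has, on some target $\mathcal M\in\mathcal S\cap\mathcal C$ and with probability at least $3/4$,*
$$\mathrm{HD}(\widehat{\mathcal M},\mathcal M)\ge c\big(A^2K\log(AK)\big)^{-s}.$$
*The same holds for ASSD if the output is always a $\Lambda$-Lipschitz radial graph.*

Part (a) uses the Borsuk–Ulam theorem, as in the theory of nonlinear widths (DeVore et al., 1989). Part (b) is a counting argument.

### 4.2 Exact twins

We next remove the tolerance. Write each direction as a positive multiple of $(\cos\psi_j,\sin\psi_j,b_j)$, and put
$$\gamma_j=\min_{k\ne j}|\sin(\psi_j-\psi_k)|,\qquad\Xi=\sum_{j=1}^K\gamma_j^{-1}.$$

**Theorem 2.** *Let $K$ be sufficiently large. Suppose that $\Xi\le K^3$ and $K^{-2}\le|b_j|\le K^{3/4}$ for all $j$. Then there are $\mathcal M,\mathcal M'\in\mathcal S$, both diffeomorphic to the sphere, such that*
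$$\pi_{\theta_j}\sharp\mu^{\mathcal M}=\pi_{\theta_j}\sharp\mu^{\mathcal M'}\quad(1\le j\le K),\qquad\mathrm{ASSD}(\mathcal M,\mathcal M')\ge c\,\Xi^{-s/2}.$$
*For independent uniform directions, with probability at least $0.9$ the hypotheses hold and the lower bound is at least $c(K\sqrt{\log K})^{-s}$.*

For the Fibonacci lattice with $K$ even, the heights are $1-(2j-1)/K$ and the golden-angle azimuths satisfy $\gamma_j\ge c/K$. Its twins are therefore at distance at least $cK^{-s}$.

The proof is a Lyapunov–Schmidt reduction. A central patch carries the visible difference between the surfaces. Very small corrugations on three surrounding patches force all slices into a fixed finite-dimensional space, and Borsuk–Ulam matches what remains.

### 4.3 Consequences for AdamFlow

**Exact slices.** For most draws of the directions, the sliced stage of AdamFlow run with exact slices follows the same trajectory on the two twins, for all hyperparameters. Its Hausdorff error on one of them is at least $c(K\sqrt{\log K})^{-s}$.

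**Sampled slices.** Suppose each query returns at most $K^B$ fresh independent samples of the slice. With $A=B+4$, these can be coupled to samples from the oracle of Theorem 1(b), except on an event of probability at most $K^{-3}$. The bound of Theorem 1(b) then holds with probability at least $1/2$.

**Computational cost.** For $s=2$, a mesh with $N$ vertices can approximate the targets to within $O(1/N)$. Reaching this accuracy at tolerance $N^{-O(1)}$ requires $\Omega(\sqrt N/\log N)$ slices in the worst case. A sliced method that visits every vertex for each slice therefore needs $\Omega(N^{3/2}/\log N)$ operations.

## 5. Upper bounds

### 5.1 Designed directions

**Theorem 3.** *There is $A_0=A_0(s,\Lambda)$ such that, for every $K\ge2$, some directions $\theta_1,\dots,\theta_K$ have the following property. If $\mathcal M\in\mathcal S$ and a probability measure $\nu$ on $B_2$ satisfy*
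$$\max_jW_1(\pi_{\theta_j}\sharp\nu,\pi_{\theta_j}\sharp\mu^{\mathcal M})\le K^{-A_0},$$
*then $\int\operatorname{dist}(x,\mathcal M)^2\,d\nu\le CK^{-2s}$. If $\nu=\mu^{\mathcal M'}$ with $\mathcal M'\in\mathcal S$, then $\mathrm{HD}(\mathcal M,\mathcal M')\le CK^{-s}$.*

An algorithm may thus return any member of $\mathcal S$ consistent with the answers. Together with Theorem 1(a), this shows that for fixed $A\ge A_0+2$ and tolerance $K^{-A}$, the minimax Hausdorff error with $K$ fixed directions is $\Theta(K^{-s})$. By Theorem 1(b), adaptivity and randomisation gain at most a factor $C(\log K)^s$.

The proof tests against nonnegative functions that nearly vanish on the surface, an idea familiar from the recovery of graphs from moments (Marx et al., 2021). Our test functions have high frequency in two variables and bounded degree in the third. This is why $O(n)$ directions resolve the length $1/n$.

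### 5.2 Monte Carlo directions

**Theorem 4.** *Fix $\mathcal M\in\mathcal C$ and draw $K\ge2$ independent uniform directions. With probability at least $1-1/K$, every $\mathcal M'\in\mathcal C$ with*
$$\max_jW_1(\pi_{\theta_j}\sharp\mu^{\mathcal M'},\pi_{\theta_j}\sharp\mu^{\mathcal M})\le K^{-s-4}$$
*satisfies $\mathrm{ASSD}(\mathcal M,\mathcal M')\le C(\log K/K)^s$.*

## 6. Discussion

At sufficiently high polynomial precision, the best worst-case error obtainable from $K$ slices has exponent $s$. No choice of momentum, preconditioning or directions improves this exponent. On uniformly convex targets, the Monte Carlo directions used by AdamFlow already carry nearly optimal information.

The results have several limitations. Theorems 3 and 4 do not show that AdamFlow attains these rates, and $A_0$ is not explicit. The twins of Theorem 2 depend on the directions and are not convex. We do not prove a lower bound for exact slices in arbitrarily clustered or adaptive directions. The sampling consequence assumes fresh samples for each direction, whereas the implementation of Ma et al. shares one sample among the four directions of a step. The logarithmic gaps, and Theorem 4 for non-convex targets, remain open here.

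## References

- Barakat, A., Bianchi, P., 2021. Convergence and dynamical behavior of the Adam algorithm for nonconvex stochastic optimization. *SIAM J. Optim.* 31.
- Bobkov, S.G., Götze, F., 2024. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.
- Bonneel, N., Rabin, J., Peyré, G., Pfister, H., 2015. Sliced and Radon Wasserstein barycenters of measures. *J. Math. Imaging Vis.* 51.
- Dai, F., Xu, Y., 2013. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer.
- Davison, M.E., Grünbaum, F.A., 1981. Tomographic reconstruction with arbitrary directions. *Comm. Pure Appl. Math.* 34.
- DeVore, R., Howard, R., Micchelli, C., 1989. Optimal nonlinear approximation. *Manuscripta Math.* 63.
- Gröchenig, K., Jaming, P., 2016. The Cramér–Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs. arXiv:1608.06738.
- Huffman, E., Cohen, A., 2026. Long-time behavior of zero-noise mean-field Adam. arXiv:2611.01658.
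- Klebanov, L.B., Rachev, S.T., 1996. Proximity of probability measures with common marginals in a finite number of directions. *IMS Lecture Notes Monogr. Ser.* 28.
- Le, T., et al., 2024. Diffeomorphic mesh deformation via efficient optimal transport for cortical surface reconstruction. *ICLR.*
- Ma, Q., Meng, Q., Hu, X., Wu, Y., Bai, W., 2026. AdamFlow: Adam-based Wasserstein gradient flows for surface registration in medical imaging. arXiv:2604.02290.
- Maiorov, V.E., 1999. On best approximation by ridge functions. *J. Approx. Theory* 99.
- Marx, S., Pauwels, E., Weisser, T., Henrion, D., Lasserre, J.B., 2021. Semi-algebraic approximation using Christoffel–Darboux kernel. *Constr. Approx.* 54.
- Matoušek, J., 2003. *Using the Borsuk–Ulam Theorem.* Springer.
- Niles-Weed, J., Shkrob, J., 2026. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
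- Tanguy, E., Flamary, R., Delon, J., 2024. Reconstructing discrete measures from projections. *C. R. Math.* 362.
- Thurin, G., Boyer, C., Nadjahi, K., 2026. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691.
- Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation.* Springer.
- Zighem, A., 2026. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

## Appendix A. Theoretical analysis

Auxiliary notation is local to each subsection.

### A.1 A family of perturbations

**Lemma 1.** *On $\mathbb S^2$ or a fixed square torus, for large $n$, there are $d\ge cn^2$ and a linear map $\xi\mapsto p_\xi$ from $\mathbb R^d$ to the (trigonometric) polynomials of degree at most $n$ with the following properties.*

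*(i) For $\xi\in[-1,1]^d$, we have $\|p_\xi\|_\infty\le1$ and $\|p_\xi\|_1\ge d^{-1}\sum_i|\xi_i|-1/16$, where area is normalised.*

*(ii) If $\Phi:[-1,1]^d\to\mathbb R^q$ is continuous and $q\le d/2$, then $\Phi(\xi)=\Phi(-\xi)$ for some $\xi$ with $\|p_\xi\|_1\ge1/4$.*

*Proof.* Cut the space into $d=k^2$ cells of equal area, by parallels and meridians on the sphere or by a grid on the torus. The points within distance $\varphi$ of a cell boundary have measure at most $Ck\varphi$. Let $f_\xi$ equal $\xi_i$ on cell $i$.

Let $p_\xi$ be the convolution of $f_\xi$ with a Jackson probability kernel. On the sphere this kernel is proportional to $(\sin(l\varphi/2)/\sin(\varphi/2))^4$, where $\varphi$ is the distance and $l=\lfloor n/4\rfloor$. On the torus take a product of two one-dimensional Jackson kernels. The mean displacement is at most $C/n$, so $\|p_\xi-f_\xi\|_1\le Ck/n$. Taking $k=\lfloor cn\rfloor$ proves (i).

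The $q$-skeleton of the cube is symmetric and $(q-1)$-connected. It therefore receives an odd continuous map from $\mathbb S^q$, built one hemisphere at a time (Matoušek, 2003, Section 5.3). By Borsuk–Ulam, $\Phi(\xi)=\Phi(-\xi)$ at some point of this skeleton. At least $d-q$ coordinates of that point are $\pm1$, so (ii) follows from (i). ∎

### A.2 Proof of Proposition 1

**Step 1: coordinates.** The surface $\mathcal M_h$ is analytic and positively curved. Hence $\pi_\theta$ has exactly two critical points on it, with values $t_\pm$ satisfying $|t_\pm\mp1|\le\|h\|_\infty$. The slice has a real-analytic density on $(t_-,t_+)$.

Index the great circles through $\theta$ by $\psi\in[0,\pi)$, and let $\varphi\in[-\pi,\pi]$ be the angle from $\theta$. The height is $T=(1+h)\cos\varphi$. The area element is $J|\sin\varphi|\,d\varphi\,d\psi$, where
$$J=(1+h)\sqrt{(1+h)^2+\|\nabla_{\mathbb S^2}h\|^2}.$$
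Here $\|\nabla_{\mathbb S^2}h\|^2$ is a polynomial of degree at most $2n$ and of size $O(n^{-2})$.

For $\omega\in[0,\pi]$, set
$$w=\begin{cases}(\log n)/(4n),&n^{-1/2}\le\omega\le\pi-n^{-1/2},\\ 1/n,&\text{otherwise,}\end{cases}\qquad r=\frac{w\max(w,\sin\omega)}{12}.$$
For large $n$, the function $J$ is holomorphic and bounded on the strip $|\operatorname{Im}\varphi|\le w$. On this strip,
$$|h\cos\varphi|\le2\epsilon e^{nw}n^{-2}\le r.\tag{3}$$
Indeed, in the first case the middle term is $O(n^{-7/4})$ and $r\ge cn^{-3/2}$. In the second case $2e\epsilon\le1/12$. In particular $\|h\|_\infty\le r$.

On $|\operatorname{Im}\varphi|=w$, both numbers $|\sin\frac{\varphi\pm\omega}2|$ are at least $w/2$. By the subtraction formula, one of them is at least $\frac13\sin\omega$. Therefore
$$|\cos\varphi-\cos\omega|=2\Big|\sin\frac{\varphi+\omega}2\Big|\Big|\sin\frac{\varphi-\omega}2\Big|\ge4r.\tag{4}$$

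**Step 2: holomorphic extension of the density.** For complex $t$ with $|t-\cos\omega|\le2r$, define
$$P_\omega(t)=\frac1{\operatorname{area}(\mathcal M_h)}\int_0^\pi\frac1{2\pi i}\oint\frac{-J\sin\varphi}{T-t}\,d\varphi\,d\psi,$$
where the contour is the boundary of the cylinder $\{|\operatorname{Im}\varphi|\le w\}/2\pi\mathbb Z$. By (3) and (4), $|T-t|\ge r$ on the contour. Thus $P_\omega$ is holomorphic, bounded by $Cn^2$, and continuous in $h$. By Rouché's theorem, $T-t$ has exactly two zeros in the cylinder.

Suppose $t$ is real and lies in $(-1-h(-\theta),1+h(\theta))$. Then one zero lies in $(0,\pi)$ and the other in $(-\pi,0)$. Both are simple, and the residue at each is $J|\sin\varphi|/|\partial_\varphi T|$. So $P_\omega(t)$ is the slice density. These values of $t$ include a nonempty open interval in the disc. By analytic continuation, $P_\omega$ equals the density at all points of $(t_-,t_+)$ in the disc.

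**Step 3: the map $\Phi_\theta$.** Choose $O(n/\log n)$ angles $\omega_i$, including $0$ and $\pi$, such that every $\omega\in[0,\pi]$ is within $w_i/24$ of some $\omega_i$. The intervals $|t-\cos\omega_i|\le r_i$ then cover $[t_-,t_+]$.

Let $q=\lceil(A+4)\log_2n\rceil$. Let $\Phi_\theta(h)$ list $t_\pm$ and the numbers
$$r_i^kP_{\omega_i}^{(k)}(\cos\omega_i)/k!,\qquad k<q.$$
There are at most $CAn$ entries. By Cauchy's estimate, the coefficient of order $k$ is at most $Cn^22^{-k}$ in absolute value.

If two lists differ by at most $n^{-2A-4}$, the densities differ on their common support by at most $qn^{-2A-4}+Cn^22^{-q}\le Cn^{-A-2}$. The mass outside the common support is at most $Cn^{-2A-2}$. This proves the proposition. ∎

### A.3 Proof of Theorem 1

Put $h_\xi=\epsilon n^{-s}p_\xi\in\mathcal H_n$. In both parts $n\ge K$, so $n^{-A}\le K^{-A}$.

(a) Take $n=\lceil C'AK\rceil$, with $C'$ large enough that $Km\le d/2$. Apply Lemma 1(ii) to $\xi\mapsto(\Phi_{\theta_j}(h_\xi))_{j\le K}$. By Proposition 1 and (1), the surfaces $\mathcal M_{h_\xi}$ and $\mathcal M_{-h_\xi}$ have the required properties.

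(b) The Varshamov–Gilbert bound gives at least $2^{d/8}$ sign vectors with pairwise Hamming distances at least $d/8$ (Tsybakov, 2009, Lemma 2.9). Lemma 1(i), applied to $(\xi-\xi')/2$, shows that the corresponding functions $h_\xi$ are $\epsilon n^{-s}/8$ apart in $L^1$. By (1) and the triangle inequality, an output can be within $cn^{-s}$ of at most one of these targets. This holds for HD, and for ASSD when the output is a Lipschitz radial graph.

For each $\theta$, divide the range of $\Phi_\theta$ into cubes of side $n^{-2A-4}$. Select one target in each occupied cube, and answer with its slice for all targets in that cube. For targets outside the family, answer exactly. This oracle has tolerance $n^{-A}$. On the family it has at most $\exp(CA^2n\log n)$ answers to each query.

A deterministic algorithm therefore has at most $\exp(CA^2Kn\log n)$ outputs on the family. For $n=\lceil C'A^2K\log(AK)\rceil$ with $C'$ large, this is at most a quarter of $2^{d/8}$. So it fails on at least three quarters of the targets. Averaging over the random seed gives the claim for randomised algorithms. ∎

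### A.4 Proof of Theorem 2

Write $x=(y,z)\in\mathbb R^2\times\mathbb R$, $a_j=(\cos\psi_j,\sin\psi_j)$ and $T_j(x)=a_j\cdot y+b_jz$. Let
$$R_jf(t)=\int f(ta_j+ua_j^\perp)\,du$$
be the planar Radon transform.

Let $h$ be compactly supported, with $|b_j|\,\|\nabla h\|_\infty\le1/2$. Take the area measure on the graph of $h$, subtract the area measure on the plane, and push forward by $T_j$. Call the resulting density $D_j[h]$. It is additive over functions with disjoint supports. In the coordinates $t=T_j(x)$ and $u=a_j^\perp\cdot y$, the graph is $z=Z(t,u)$, and
$$D_j[h](t)=\int\Big(\sqrt{(1-b_jZ_t)^2+Z_t^2+Z_u^2}-1\Big)\,du.\tag{5}$$
If $h$ vanishes for $|a_j\cdot y|\ge r$, then $D_j[h]$ vanishes for $|t|\ge r$.

**Lemma 2 (correction).** *Under the hypotheses of Theorem 2, there are an integer $B=B(s)$ and spaces $E_k$ of continuous functions with $\dim E_k\le C/\gamma_k$ such that the following holds. Let $e_1,\dots,e_K$ be supported in $[-1,1]$, with $\|e_k\|_{C^s}\le K^{-B}$. Then there is $h$, supported in $\|y\|\le1.1$ and with $\|h\|_{C^s}\le1/K$, such that*
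$$D_k[h]+e_k\in E_k\qquad(1\le k\le K).$$
*The functions $D_k[h]$ depend continuously on $e$ in the uniform norm.*

*Proof.* Let $m=s+1$ and $\gamma=K^{-3}\le\min_j\gamma_j$. Take $\chi\in C_c^\infty(-\gamma/4,\gamma/4)$ of integral one, obtained by rescaling a fixed bump. The unknown is a tuple $g=(g_j)$ of $C^m$ functions supported in $[-1,1]$. Norms of tuples are maxima over $j$.

**Step 1: the linear problem.** Consider $H_g(y)=\sum_j\chi(a_j^\perp\cdot y)g_j(a_j\cdot y)$. We have $R_kH_g=g_k+\rho_k$, where
$$\rho_k(t)=\sum_{j\ne k}\frac1{|a_k\cdot a_j^\perp|}\int\chi\Big(\frac{t-t'\,a_k\cdot a_j}{a_k\cdot a_j^\perp}\Big)g_j(t')\,dt'.$$
For $j\ne k$, the support of the $j$-th term of $H_g$ lies in $|a_k\cdot y|\le1-\gamma^2/4$, because $|a_k\cdot a_j^\perp|\ge\gamma$. So $\rho_k$ is supported in $|t|\le1-\gamma^2/4$. Also $\|\rho_k\|_{C^i}\le K^{C_i}\|g\|_\infty$ for each fixed $i$.

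Put $\alpha=m+2$, $\omega(y)=(1-\|y\|^2)_+^\alpha$ and $\omega_1(t)=(1-t^2)_+^{\alpha+1/2}$. Let $\Gamma_\ell$ be the Gegenbauer polynomial of index $\alpha+1$ and degree $\ell$. These polynomials are orthogonal for the weight $\omega_1$. Expanding the smooth function $\rho_k/\omega_1$ gives
$$\rho_k=\sum_\ell\rho_{k\ell}\,\omega_1\Gamma_\ell,\qquad|\rho_{k\ell}|\le K^{C_i}(1+\ell)^{-i}\|g\|_\infty\quad\text{for each fixed }i.$$

For every unit vector $a$, we have the classical identity (Davison and Grünbaum, 1981)
$$R_k\big[\omega(y)\Gamma_\ell(a\cdot y)\big]=c_\alpha\frac{\Gamma_\ell(a\cdot a_k)}{\Gamma_\ell(1)}\,\omega_1\Gamma_\ell.$$
The Fourier coefficients of $\Gamma_\ell(\cos\psi)$ at the frequencies $-\ell,-\ell+2,\dots,\ell$ are all at least one. Moreover, $\Gamma_\ell$ and its derivatives of fixed order are bounded on $[-1,1]$ by a polynomial in $\ell$. Let $q$ be a trigonometric polynomial with these frequencies. Superposing the identity over $a$ gives a polynomial $P$, linear in $q$, such that
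$$R_k[\omega P]=q(\psi_k)\,\omega_1\Gamma_\ell\ \ \text{for all }k,\qquad\|\omega P\|_{C^{m+1}}\le C(1+\ell)^C\|q\|_\infty.$$

The angles $\psi_k$ with $\ell\gamma_k\ge C_0$ are $C_0/\ell$-separated modulo $\pi$. Interpolate the values $\rho_{k\ell}$ at these angles by translates of
$$\Big(\frac{\sin l\psi}{l\sin\psi}\Big)^2(\cos\psi)^{\ell-2l},\qquad l=\lfloor\ell/2\rfloor.$$
For a large absolute constant $C_0$, the interpolation matrix has diagonal one and absolute off-diagonal row sums at most $1/2$. The interpolant $q_\ell$ therefore satisfies $\|q_\ell\|_\infty\le CK\max_k|\rho_{k\ell}|$. Set $q_\ell=0$ if there are no such angles.

Let $w_g$ be the sum over $\ell$ of the corresponding functions $\omega P$. It is linear in $g$, and
$$\|w_g\|_{C^{m+1}}\le K^C\|g\|_\infty,\qquad R_k(H_g-w_g)-g_k\in F_k:=\operatorname{span}\{\omega_1\Gamma_\ell:\ell<C_0/\gamma_k\}.\tag{6}$$

**Step 2: the nonlinear remainder.** Suppose $\|g\|_{C^m}\le\varrho=K^{-B'}$, with $B'$ a large integer. Define $h_g$ as the unique solution $z$ of
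$$z=\sum_j\chi(a_j^\perp\cdot y)\,g_j(T_j(y,z))-w_g(y).\tag{7}$$
Using $T_j(y,z)$ here in place of $a_j\cdot y$ is what prevents a loss of derivatives. Outside the unit disc and the supporting rectangles of $H_g$, the solution is $z=0$. Thus $h_g$ is supported in $\|y\|\le1.1$ and in every slab $|a_k\cdot y|\le1$.

Consequently
$$N_k(g):=D_k[h_g]+b_k\big(R_k(H_g-w_g)\big)'$$
is supported in $[-1,1]$. We claim that, with $C$ independent of $B'$,
$$\|N_k(g)\|_{C^{m-1}}\le K^C\varrho^2,\qquad\|N_k(g)-N_k(\tilde g)\|_\infty\le K^C\varrho\,\|g-\tilde g\|_{C^1}.\tag{8}$$

Call a function depending on $g$ *small* if its $C^m$ norm is at most $K^C\varrho$ and it is $K^C$-Lipschitz in $g$ from $C^1$ to $C^1$. Call it *quadratic* if both bounds hold with an extra factor $\varrho$. A product of two small functions is quadratic.

Implicit differentiation of (7) shows that $h_g$ is small. So is the function $Z$ that describes its graph in the coordinates $(t,u)$ of direction $k$. The Lipschitz bounds use only the $C^2$ bound on $g$.

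The integrand of (5) is $-b_kZ_t$ plus a smooth function of $\nabla Z$ that vanishes to second order. The integral of the latter satisfies (8). It remains to show that $\int Z\,du-R_k(H_g-w_g)$ is quadratic. Substitute (7), with $y=y^0-b_kZa_k$ and $y^0=ta_k+ua_k^\perp$. There are three kinds of term.

- The term $j=k$ contributes exactly $g_k(t)$.
- The difference $w_g(y)-w_g(y^0)$ is the product of $-b_kZ$ and an average of $a_k\cdot\nabla w_g$. Both factors are small, by (6).
- For $j\ne k$, change variables from $u$ to $t'=T_j$. This is possible because $|a_j\cdot a_k^\perp|\ge\gamma$. Write $u=U^0(t,t')+U^1(t,t')$ and $\chi(a_j^\perp\cdot y)=\chi^0+\chi^1$, where the superscript $0$ denotes the value at $g=0$. Then $U^0$ is linear, and $U^1$ and $\chi^1$ are small. Up to sign, the difference from the linear contribution is
$$\int\chi^1g_j\,\partial_{t'}U^0\,dt'+\int(\chi^0+\chi^1)g_j\,\partial_{t'}U^1\,dt'.$$

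The first of these integrals is quadratic. For the second, consider the bilinear map $(f_1,f_2)\mapsto\int f_1\,\partial_{t'}f_2\,dt'$, with $f_1$ supported in $|t'|\le1$. It is bounded from $C^i\times C^i$ to $C^i$ for each $i\ge1$. Indeed, after $i$ differentiations in $t$, the only term with too many derivatives is
$$\int f_1\,\partial_{t'}\partial_t^if_2\,dt'=-\int\partial_{t'}f_1\,\partial_t^if_2\,dt',$$
and the general case follows by smooth approximation. Taking $i=1$ and $i=m$ proves (8).

**Step 3: a fixed point.** Fix a smooth bump $\beta$ in $(-1,1)$ of integral one. Let $If$ be the compactly supported primitive of $f-\beta\int f$, and iterate
$$g_k\longmapsto b_k^{-1}I\big(e_k+N_k(g)\big).$$
Take $B'$ large and $B=B'+3$. By (8), this map preserves the $C^m$ ball of radius $\varrho$ and contracts $C^1$ distances by a factor $1/2$.

The iterates converge in $C^1$, and hence in $C^s$ by interpolation. The limit depends continuously on $e$. Passing to the limit and using (6),
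$$D_k[h_g]+e_k\in E_k:=\{f':f\in F_k\}+\mathbb R\beta.$$
Finally, $\|h_g\|_{C^s}\le K^C\varrho\le1/K$. ∎

We now prove the theorem.

**The central patch.** Since $\sum_j\gamma_j\le\pi$, we have $\Xi\ge K^2/\pi$. Take $n=\lceil C'\sqrt\Xi\rceil\ge K$. Apply Lemma 1 on the torus of period $1/10$. Let $\zeta$ be a smooth cutoff, supported in $\|y\|\le1/8$ and equal to one on $[-1/20,1/20]^2$. Set $h_0=\epsilon n^{-s}\zeta p_\xi$, so that $\|h_0\|_{C^s}\le C\epsilon$.

We claim that for every fixed integer $k\ge1$,
$$|\widehat{D_j[h_0]}(\lambda)|\le C_k|\lambda|^{-k}\qquad\text{for }|\lambda|\ge C_kn.\tag{9}$$
The Fourier transform equals
$$\int e^{-i\lambda a_j\cdot y}\Big(e^{-i\lambda b_jh_0}\sqrt{1+\|\nabla h_0\|^2}-1\Big)\,dy.$$

If $|\lambda|\le n^{9/8}$, then $|\lambda b_jh_0|+\|\nabla h_0\|\le Cn^{-1/8}$. Expand the bracket in these quantities to degree $9k$. The remainder is $O(|\lambda|^{-k})$. Each term is a sum of fixed $C_c^\infty$ functions multiplied by bounded functions with frequencies $O_k(n)$. Its transform is therefore $O(|\lambda|^{-k})$ once $|\lambda|\ge C_kn$.

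If $|\lambda|>n^{9/8}$, note that $nh_0(\cdot/n)$ and $nb_jh_0(\cdot/n)$ have all derivatives $O(n^{-1/4})$. Implicit differentiation and (5) give $\|D_j[h_0]\|_{C^q}\le C_qn^q$. So the transform is $O((n/|\lambda|)^{9k})=O(|\lambda|^{-k})$. This proves (9).

Expand $D_j[h_0]$ in a Fourier series on $[-\frac12,\frac12]$. Multiply by a fixed cutoff supported in $[-\frac14,\frac14]$ and equal to one on $[-\frac18,\frac18]$. By (9) with $k=B+s+2$, we obtain $D_j[h_0]-e_j\in E$, where:

- $E$ is a space of dimension at most $Cn$, independent of $\xi$;
- $e_j$ is supported in $[-\frac14,\frac14]$, is continuous in $\xi$, and satisfies $\|e_j\|_{C^s}\le K^{-B}$.

**The correcting patches.** Let $y_1,y_2,y_3$ be equally spaced on the circle of radius $3/2$. The discs of radius $1.1$ about them are disjoint from each other and from the central patch. For each $j$, some centre satisfies $|a_j\cdot y_i|\le3/4$. Assign $j$ to one such centre. The support of $e_j$ then lies in $a_j\cdot y_i+[-1,1]$.

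Apply the translate of Lemma 2 at each centre, with data $e_j$ for its assigned indices and zero for the others. This gives functions $h_1,h_2,h_3$. Put $h^\xi=h_0+h_1+h_2+h_3$. By additivity, the tuple $(D_j[h^\xi])_j$ depends continuously on $\xi$ and lies in a fixed space of dimension at most $C(Kn+\Xi)$. This is at most $d/2$ when $C'$ is large.

**The twins.** Lemma 1(ii) gives $\xi$ with $\|p_\xi\|_1\ge1/4$ and $D_j[h^\xi]=D_j[h^{-\xi}]$ for all $j$. Fix a smooth convex surface with a horizontal flat face that contains the disc of radius $3$. Replace this disc by the graph of $h^\xi$ or of $h^{-\xi}$.

The two surfaces have equal projected area measures in every direction $\theta_j$. In particular their total areas agree, so their slices are equal. Over the central square their heights differ by $2\epsilon n^{-s}p_\xi$, so their ASSD is at least $cn^{-s}$. After a fixed rescaling, both belong to $\mathcal S$.

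**Random directions.** The third coordinate of a uniform direction is uniform on $[-1,1]$. So the conditions on the $b_j$ fail with probability $O(K^{-1/2})$.

Also $\mathbb P(\gamma_j<u)\le Ku$. Hence all $\gamma_j\ge K^{-3}$ with probability at least $1-1/K$, and
$$\mathbb E\min(\gamma_j^{-1},K^3)\le3K\log K.$$
By Markov's inequality, $\Xi\le60K^2\log K$ with probability at least $0.95-1/K$. ∎

### A.5 Proof of Theorem 3

We may assume that $K$ is large.

**Step 1: transversal lines.** We claim that there are a finite set $\mathcal E\subset\mathbb S^2$ and $\kappa>0$ with the following property. For every $G$ in the definition of $\mathcal S$ and every $x_0\in B_2$, some $e\in\mathcal E$ satisfies
$$|G|+|\partial_eG|\ge\kappa\quad\text{on }(x_0+\mathbb Re)\cap B_3.$$
We call such a line *good*.

The closure of the admissible functions $G$ in $C^1_{\rm loc}$ is compact, and its members have regular zero sets. For one pair $(G,x_0)$, apply Sard's theorem to the $C^1$ map $x\mapsto(x-x_0)/\|x-x_0\|$ on $G^{-1}(0)\setminus\{x_0\}$. It shows that almost every line through $x_0$ is transversal to the zero set. On such a line $|G|+|\partial_eG|$ has a positive minimum in $B_3$, and this persists for nearby pairs. A finite subcover proves the claim.

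Use coordinates $(y,z)$ with $z$ along $e$, and let $y=y_0$ be a good line. By the implicit function theorem, the part of $\mathcal M$ over $\|y-y_0\|\le c$ consists of at most $J_0$ graphs $z=h_i(y)$. They are uniformly separated and uniformly bounded in $C^s$. Here $J_0$ depends only on $s$ and $\Lambda$. Put $J=2J_0$.

**Step 2: the directions.** Let $\eta=n^{-2s-4}$, and let $a_l$ be $8n+1$ equally spaced unit vectors in $e^\perp$. Query the directions of $a_l+k\eta e$ for $0\le k\le J$ and $e\in\mathcal E$. This needs at most $K$ queries for some $n\asymp K$ with $n\le K$. Set $A_0=(2s+4)(J+1)$, so that $K^{-A_0}\le\eta^{J+1}$.

With $\Delta=\nu-\mu^{\mathcal M}$, we claim that
$$\Big|\int e^{i\xi\cdot y}z^j\,d\Delta\Big|\le Cn^{-2s-2}\qquad(\|\xi\|\le n,\ 0\le j\le J).\tag{10}$$

First let $\xi=\rho a_l$. Choose $f$ with $f^{(j)}(t)=e^{i\rho t}$ and $|f'|\le Cn$ on $[-3,3]$. Then
$$\eta^{-j}\sum_{k=0}^j(-1)^{j-k}\binom jkf(a_l\cdot y+k\eta z)=e^{i\xi\cdot y}z^j+O(n\eta).$$
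Each summand is a $Cn$-Lipschitz function of a queried projection. So the integral in (10) is $O(n\eta)$.

For fixed $\rho=\|\xi\|\le n$, the integral is an entire periodic function of the angle of $\xi$. It is bounded by $Ce^{3n}$ on the strip of half-width one. It is therefore within $Ce^{-n}$ of a trigonometric polynomial of degree $4n$. Interpolation at the $8n+1$ nodes bounds it by $Cn(n\eta+e^{-n})$, which proves (10).

**Step 3: test functions.** For a good line, let $p_i$ be the Taylor polynomial of $h_i$ at $y_0$ of degree $s-1$. Put $Q(y,z)=\prod_i(z-p_i(y))$, with $Q=1$ if the line misses $\mathcal M$. On $\mathcal M$ we have $|Q|\le C\|y-y_0\|^s$. Also $\mu^{\mathcal M}\{\|y-y_0\|\le r\}\le Cr^2$ for all $r$.

Let $U=B_2\cap\{\|y-y_0\|\le1/n\}$. Separation of the graphs gives
$$\operatorname{dist}(x,\mathcal M)\le C|Q(x)|+Cn^{-s}\qquad(x\in U).\tag{11}$$

Fix a nonnegative Schwartz function $\chi$ on $\mathbb R^2$ that is at least one on the unit disc and has Fourier support in the unit disc. Consider $P=\chi(n(y-y_0))Q^2$. It is a polynomial of degree at most $J$ in $z$. The Fourier transforms of its coefficients are supported in $\|\xi\|\le n$ and have bounded $L^1$ norms. By (10),
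$$\int_UQ^2\,d\nu\le\int P\,d\nu\le\int P\,d\mu^{\mathcal M}+Cn^{-2s-2}\le Cn^{-2s-2}.\tag{12}$$

For each $e$, choose a maximal $1/n$-separated family of good lines. The resulting $O(n^2)$ cylinders cover $B_2$ with bounded overlap. Summing (11) and (12) gives $\int\operatorname{dist}(x,\mathcal M)^2\,d\nu\le Cn^{-2s}$.

Finally, let $\nu=\mu^{\mathcal M'}$ and $x_0\in\mathcal M'$, and take a good line through $x_0$. Apply (2) to $Q$ in a chart of $\mathcal M'$ of radius $c/n$ about $x_0$. By (12), $|Q(x_0)|\le Cn^{-s}$. By (11), $\operatorname{dist}(x_0,\mathcal M)\le Cn^{-s}$. Exchanging the two surfaces completes the proof. ∎

### A.6 Proof of Theorem 4

Again let $K$ be large. Write $R_\theta f(t)$ for the integral of $f$ over the plane $\theta\cdot x=t$.

**Step 1: the difference of the measures.** Let $\mathcal M=\mathcal M_h$, $\mathcal M'=\mathcal M_{h+w}$ and $\delta=\|w\|_2>0$. Choose a dyadic $r\le1$ with $r^s\le\delta<(2r)^s$. Let $a,a'$ be the densities of the two area measures in the radial parametrisation. Put $X(u)=(1+h(u))u$.

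Let $\bar w(u)$ be $r^s$ plus the root mean square of $w$ on the cap of radius $r$ about $u$. Then $\|\bar w\|_2\le2\delta$ and $\bar w\le Cr$. By (2), $|w|+r\|\nabla w\|\le C\bar w(u)$ on that cap. It follows that $b:=\bar w+r|a-a'|$ satisfies $\|b\|_2\le C\delta$.

Let $\phi_\ell$ be a standard mollifier of radius $\ell=r/L_0$, where the constant $L_0\ge10$ is fixed below. Set $f=\phi_\ell*(\mu^{\mathcal M'}-\mu^{\mathcal M})$. It is supported in the tube $\mathcal T_r=\{\operatorname{dist}(\cdot,\mathcal M)\le C_0r\}$.

Define $W(x)=w(x/\|x\|)$ and $G(x)=\|x\|-1-h(x/\|x\|)$. For $\|v\|\le\ell$ and $t\in[0,1]$, put $x_t=X(u)+tw(u)u+v$. With constants independent of $L_0$,
$$|G(x_0)|\le C\ell,\qquad G(x_1)-G(x_0)=w(u)(1+O(\ell)),$$
$$|W(x_t)-w(u)|\le C\bar w/L_0,\qquad|W(x_1)-W(x_0)|\le C\bar w^2/r.$$
Consequently
$$(WG)(x_1)\,a'-(WG)(x_0)\,a=w^2a'+O(b^2/L_0).\tag{13}$$

Let $\Psi=W\beta(G)$, where $\beta$ is $1$-Lipschitz, equals the identity on $[-C_1r,C_1r]$, and vanishes outside $[-2C_1r,2C_1r]$. Choose $C_1$ so that $\Psi=WG$ at all the points $x_0,x_1$. Integrating (13) over $u$ and $v$, and fixing $L_0$ large, gives $\int\Psi f\ge c\delta^2$.

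We have $\|\nabla\Psi\|\le C(1+1/\|x\|)\bar w$, so polar coordinates give $\|\nabla\Psi\|_2^2\le Cr\delta^2$. By the Fourier slice theorem and Cauchy–Schwarz,
$$\mathbb E_\theta\|R_\theta f\|_2^2=c\|f\|_{\dot H^{-1}}^2\ge c\,\frac{(\int\Psi f)^2}{\|\nabla\Psi\|_2^2}\ge\frac{c\delta^2}r.$$

On the other hand,
$$|f(x)|\le Cr^{-4}\int_{\|X(u)-x\|\le C_0r}b\,du.$$
The domain of this integral has measure at most $Cr^2$, so $\|f\|_2^2\le C\delta^2/r^3$. For a small constant $c_1$ we conclude that
$$\mathbb E_\theta\|R_\theta f\|_2^2-2c_1r^2\|f\|_2^2\ge c\delta^2.\tag{14}$$

**Step 2: sampling the directions.** A regular plane section of $\mathcal M$ is a closed convex curve. By Meusnier's theorem, its curvature is at least $1/(\Lambda\|\nabla_{\mathcal M}\pi_\theta\|)$. Its total curvature is $2\pi$, so the coarea formula bounds every slice density by $C$.

Each point of $\mathcal T_r$ has $\mu^{\mathcal M}$-mass at least $cr^2$ within distance $Cr$. Integrating this over a plane shows that every plane section of $\mathcal T_r$ has area at most $Cr$. Therefore $\|R_\theta g\|_2^2\le Cr\|g\|_2^2$ for $g\in L^2(\mathcal T_r)$.

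Let $V_r$ be the space of functions on $\mathcal T_r$ that are constant on the cells of a grid of side $K^{-s-6}$. Its dimension is at most $K^C$. The quadratic forms $Q_\theta(g)=\|R_\theta g\|_2^2+c_1r^2\|g\|_2^2$ satisfy $Q_\theta\le(C/r)\,\mathbb EQ_\theta$.

We use the matrix Chernoff bound (Tropp, 2012). Consider $K$ independent positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $M$. Their average is at least $I/2$, except with probability at most $De^{-K/(8M)}$.

It follows that, with probability at least $1-1/K$, for all dyadic $r\in[C_2\log K/K,1]$ and all $g\in V_r$,
$$\frac1K\sum_j\|R_{\theta_j}g\|_2^2\ge\frac12\Big(\mathbb E_\theta\|R_\theta g\|_2^2-c_1r^2\|g\|_2^2\Big).\tag{15}$$
This event does not depend on $\mathcal M'$.

**Step 3: conclusion.** Suppose $r\ge C_2\log K/K$. Since $\|\nabla f\|_\infty\le CK^4$, some $g\in V_r$ satisfies $\|f-g\|_2\le CK^{-s-2}\le C\delta/K^2$. By (14) and (15), $\max_j\|R_{\theta_j}f\|_2\ge c\delta$.

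However, $R_{\theta_j}f$ is the difference of the two slices convolved with a $C\ell^{-2}$-Lipschitz kernel. The hypothesis gives
$$\|R_{\theta_j}f\|_2\le CK^{-s-2}\le C\delta/K^2,$$
which is a contradiction for large $K$. Hence $r<C_2\log K/K$. By (1), $\mathrm{ASSD}(\mathcal M,\mathcal M')\le C\delta\le C(\log K/K)^s$. ∎
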